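\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\x}{\mathbf{x}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Multi-Dimensional Scaling with Word Metrics on the Symmetric Group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Symmetry can make the output of multi-dimensional scaling (MDS) far smaller than its input. Blumstein and Kvinge showed that Hamming distance on the $n!$ rankings of $n$ objects is reproduced exactly by about $n^4/2$ MDS coordinates. Many other distances between rankings are word metrics, which count the moves needed to turn one ranking into another.

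We ask which bi-invariant word metrics MDS compresses best. For large $n$, exactly four of them have exponential rank, in each case $25^n$ up to a polynomial factor. The rank of all the others grows faster than any exponential, uniformly in the choice of moves. Cycles of length at most two, three or four give three of the exceptions, and the pattern stops there. Classical MDS inflates all four metrics exponentially, and after rescaling it returns the same limiting configuration for each.
\end{abstract}

\section{Introduction}

Metrics on the symmetric group $S_n$ are a standard tool for the analysis of ranked data, and the usual choices are surveyed in Diaconis' book \cite{Dia}. Blumstein and Kvinge \cite{BK} observed that characters diagonalize MDS for any bi-invariant metric, and they worked out two examples. Hamming distance on $C_2^k$ has MDS rank $k+\binom{k}{2}$. Hamming distance on $S_n$ involves three non-trivial irreducible representations and has rank about $n^4/2$.

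The two examples differ in one respect. The first is a word metric, since it counts bit flips, and the second is not. The nearest word metric on $S_n$ is Cayley distance, which counts transpositions and lies within a factor of two of Hamming distance. How well does MDS compress it, and can another choice of moves do better? We answer this question for all bi-invariant word metrics on $S_n$ when $n$ is large.

The closest earlier work treats one generating set at a time. Renteln \cite{Ren} studied the spectrum of the unsquared Cayley distance matrix, and Li and Lin \cite{LL} did the same for derangements. The spectrum of the exponentiated Cayley distance is given in \cite{CSS}. Our upper bound for Cayley distance itself can be obtained by differentiating that formula twice. On the MDS side, the signature is studied in \cite{KMS}, and Lim and M\'emoli \cite{LM} use Paley graphs to show that the discarded eigenvalues can be large. We know of no earlier result that compares the MDS ranks of all conjugation-invariant generating sets of $S_n$.

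We prove three results.
\begin{itemize}
\item Exactly four bi-invariant word metrics on $S_n$ have exponential MDS rank, and the smallest possible rank is $25^{n+O(\log n)}$ (Theorem \ref{thm-rank}).
\item When the generators move a small fraction of the points, the same classification holds for the positive and negative coordinates separately (Theorem \ref{thm-signs}).
\item The rescaled classical embeddings of the exceptional metrics have a common explicit limit (Theorem \ref{thm-limit}).
\end{itemize}

Section \ref{sec-mds} fixes notation for MDS. Section \ref{sec-word} recalls the character theory we need and states the theorems. The exceptional metrics are computed in Section \ref{sec-four}, and all others are ruled out in Section \ref{sec-other}. Section \ref{sec-vis} describes the classical embedding, and Section \ref{sec-conc} closes with open questions.

\section{Multidimensional Scaling}
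\label{sec-mds}

We follow \cite{MKB,BK}. Let $\D$ be the distance matrix of a finite metric space, and let $\mathbf{H}$ be the orthogonal projection onto the vectors with sum zero. MDS diagonalizes
\[
\M=-\tfrac12\,\mathbf{H}(\D\circ\D)\mathbf{H},
\]
where $\circ$ is the entrywise product. Write $p$ and $q$ for the numbers of positive and negative eigenvalues of $\M$. The \emph{MDS rank} is $r=p+q$.

Keeping all $r$ coordinates gives a pseudo-Euclidean configuration that reproduces the squared distances exactly \cite{PPD}. The \emph{classical embedding} $\x$ keeps only the $p$ positive coordinates, so its Gram matrix is the positive part of $\M$. For an invariant metric on a group, the image of $\x$ lies on a sphere about the origin. We denote its radius by $R$.

\section{MDS with word metrics}
\label{sec-word}

Let $X_k(g)$ be the number of $k$-cycles of $g\in S_n$. The \emph{type} of $g$ is the list of lengths of its non-trivial cycles. The least number of transpositions with product $g$ is
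\[
\ell(g)=\sum_k (k-1)X_k(g).
\]

Let $\Sigma$ be a set of non-identity types whose elements generate $S_n$. We call these elements \emph{generators}, and write $|g|$ for the least number of generators with product $g$. The metrics $d(g,h)=|g^{-1}h|$ obtained in this way are exactly the bi-invariant word metrics on $S_n$. Let $\kappa$ be the largest value of $\ell$ on a generator. Then each generator moves at most $2\kappa$ points, and
\begin{equation}\label{eq-lower}
\kappa|g|\ge \ell(g).
\end{equation}
The diameter $D$ is smaller than the number of conjugacy classes, so $D\le 2^n$.

\subsection{Representations and Characters}

For a partition $\lambda$ of $n$, let $\chi_\lambda$ be the irreducible character and $f_\lambda=\chi_\lambda(e)$ its degree. We use the normalized inner product on $L^2(S_n)$. For a class function $\psi$, put
\[
\hat\psi(\lambda)=\langle\psi,\chi_\lambda\rangle,\qquad
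\|\psi\|_A=\sum_\lambda|\hat\psi(\lambda)|f_\lambda .
\]
By Cauchy--Schwarz, any set $\Omega$ of partitions satisfies
\begin{equation}\label{eq-cs}
\sum_{\lambda\in\Omega}|\hat\psi(\lambda)|f_\lambda
\le\|\psi\|_2\Big(\sum_{\lambda\in\Omega}f_\lambda^2\Big)^{1/2}.
\end{equation}
If $\psi$ is real and $\psi(e)=0$, then the positive and the negative coefficients each contribute half of $\|\psi\|_A$.

Throughout, $\phi(g)=|g|^2$. By \cite[Theorem III.1]{BK}, each $\lambda\ne[n]$ gives $\M$ the eigenvalue $-n!\,\hat\phi(\lambda)/(2f_\lambda)$ on a subspace of dimension $f_\lambda^2$. Hence
\begin{equation}\label{eq-gram}
\x(g)\cdot\x(h)=\frac12\sum_{\hat\phi(\lambda)<0}|\hat\phi(\lambda)|\,\chi_\lambda(g^{-1}h).
\end{equation}
Since $\phi(e)=0$ and $\hat\phi([n])>0$, we obtain from \eqref{eq-cs} that
\begin{equation}\label{eq-radius}
4R^2=\|\phi\|_A\le 2D^2\sqrt{\min(p,q+1)}.
\end{equation}

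We write Schur functions as polynomials in the power sums $x_1,x_2,\dots$, so that
\begin{equation}\label{eq-schur}
s_\lambda(x)=\frac1{n!}\sum_{g\in S_n}\chi_\lambda(g)\prod_k x_k^{X_k(g)}.
\end{equation}
The functions $h_j=s_{[j]}$ satisfy $\sum_j h_jt^j=\exp(\sum_k x_kt^k/k)$. We use the hook-length formula, the Murnaghan--Nakayama rule, and the Jacobi--Trudi and Giambelli identities
\[
s_\lambda=\det(h_{\lambda_i-i+j})=\det(s_{(a_i|b_j)}).
\]
Here $(a_1,a_2,\dots|\,b_1,b_2,\dots)$ is the Frobenius notation for $\lambda$, with arms $a_i$ and legs $b_j$. All of these are in \cite[Chapter I]{Mac}.

For $\rho\in S_B$, let $\rho_L\in S_{BL}$ denote a permutation with one cycle of length $kL$ for each $k$-cycle of $\rho$, including $k=1$. Let $\mu$ be a partition of $BL$. We need two facts.
\begin{itemize}
\item (Littlewood; see \cite[p.~91]{Mac} or \cite[Theorem 3.1]{Alb}.) The function $\rho\mapsto\chi_\mu(\rho_L)$ is either zero or, up to sign, a character of $S_B$ induced from an irreducible character of a Young subgroup.
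\item (Fomin and Lulov \cite{FL}.) Its value at the identity satisfies
\begin{equation}\label{eq-fl}
|\chi_\mu(e_L)|\le\frac{B!\,L^B}{((BL)!)^{1/L}}f_\mu^{1/L}\le3\sqrt B\,f_\mu^{1/L}.
\end{equation}
The second inequality is Stirling's estimate.
\end{itemize}

\subsection{The classification}

Table \ref{tab-six} lists six word metrics, of which I is Cayley distance. We call I, II, III and IV the \emph{exceptional} metrics. The metrics III$'$ and IV$'$ each differ from an exceptional one on a single conjugacy class.

\begin{table}[t]
\caption{Six word metrics on $S_n$}
\label{tab-six}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|l|}
\hline
metric & generating types & word length \\ \hline
I & $(2)$ & $\ell$ \\
II & $(2),(3)$ & $\sum_k\lceil (k-1)/2\rceil X_k$ \\
III & $(2),(3),(4)$ & $\sum_k\lceil (k-1)/3\rceil X_k$ \\
IV & $(2),(3),(2,2)$ & $\lceil \ell/2\rceil$ \\ \hline
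III$'$ & $(3),(4)$ & as in III, but $2$ on type $(2)$ \\
IV$'$ & $(2),(2,2)$ & as in IV, but $2$ on type $(3)$ \\ \hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm-rank}
Consider the bi-invariant word metrics on $S_n$.
\begin{itemize}
\item[i.] Each exceptional metric has $r\le25^n$, and both $p$ and $q$ are $25^{n+O(\log n)}$.
\item[ii.] For every $C>1$ there is an $n_0$ such that, for $n\ge n_0$, every other one has $r>C^n$.
\end{itemize}
\end{theorem}

Both hypotheses on the metric are needed. Hamming distance is bi-invariant and has rank $O(n^4)$. Kendall's distance is a word metric, invariant on one side only. It embeds isometrically in a Hamming cube of dimension $\binom n2$, so it too has rank $O(n^4)$.

\begin{theorem}\label{thm-signs}
For every $C>1$ there are $\varepsilon>0$ and $n_0$ such that every bi-invariant word metric on $S_n$ with $n\ge n_0$ and $\kappa\le\varepsilon n$ satisfies
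\begin{itemize}
\item[i.] $R>C^n$, unless it appears in Table \ref{tab-six};
\item[ii.] $\min(p,q)>C^n$, unless it is exceptional.
\end{itemize}
\end{theorem}

Some restriction on $\kappa$ is necessary here, since the discrete metric has $q=0$ and $R<1$.

\begin{theorem}\label{thm-limit}
Each metric in Table \ref{tab-six} has $R^2=5^{n+O(\log n)}$. Moreover, if $d_{\mathrm{II}}$ denotes metric II, then in all six cases
\[
\lim_{n\to\infty}\ \max_{g,h\in S_n}
\Big|\frac{\x(g)\cdot\x(h)}{R^2}-25^{-d_{\mathrm{II}}(g,h)}\Big|=0 .
\]
\end{theorem}

\section{MDS with the exceptional metrics}
\label{sec-four}

\subsection{Word lengths}

We first verify Table \ref{tab-six}. Call a sequence of cycles a \emph{chain} if consecutive cycles share exactly one point and all other pairs are disjoint. The product of a chain, taken in any order, is a single cycle on all of its points. This follows from the familiar statement for the transpositions along the edges of a tree.

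Rows I and IV follow from the definition of $\ell$. Row II is a version of the known formula for $3$-cycles (see \cite{Ber}), and we prove it together with row III. Let $j\in\{2,3\}$ and $\nu=\sum_k\lceil(k-1)/j\rceil X_k$. Chains give $|g|\le\nu(g)$.

For the reverse inequality, let $s$ be a $t$-cycle with $t\le j+1$. Suppose its support meets $a$ cycles of $g$ and $b$ cycles of $gs$, counting fixed points. These two families cover the same points, and the remaining cycles of $g$ and $gs$ agree. If $\bar g$ is the first-return map of $g$ to the support of $s$, then that of $gs$ is $\bar gs$. Thus
\[
(t-a)+(t-b)=\ell(\bar g)+\ell(\bar gs)\ge t-1,
\]
so $a+b\le j+2$. Now $j\lceil(k-1)/j\rceil$ lies between $k-1$ and $k+j-2$. For $j\in\{2,3\}$ it follows that
\[
j\nu(gs)-j\nu(g)\le a+(j-2)b<2j .
\]
A generator therefore raises $\nu$ by at most one, and $|g|\ge\nu(g)$.

For III$'$ we must attain the length of row III without using transpositions. This property is preserved by taking disjoint unions and by lengthening a cycle by three. Every non-identity type other than $(2)$ arises in this way from the types $(3)$, $(4)$, $(5)$, $(2,2)$, $(2,3)$, $(2,4)$ and $(2,2,2)$. The first three are given by chains. The next three are
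\begin{align*}
(1\,2\,3)(2\,3\,4)&=(1\,2)(3\,4),\\
(1\,2\,3)(2\,3\,4\,5)&=(1\,2)(3\,4\,5),\\
(1\,2\,6\,3)(2\,3\,4\,5)&=(1\,2)(3\,4\,5\,6).
\end{align*}
Multiplying the last product by $(3\,4\,5\,6)$ gives type $(2,2,2)$. A transposition is a $3$-cycle times a $4$-cycle, so it has length $2$.

For IV$'$ the cases $\ell\le2$ are clear. If $\ell=\ell(g)\ge3$, write each cycle of $g$ as a chain of transpositions, and list these in order as $t_1,\dots,t_\ell$. Pair $t_i$ with the disjoint transposition $t_{i+\lceil\ell/2\rceil}$ whenever the latter exists. This gives $\lceil\ell/2\rceil$ generators whose product has the type of $g$.

\subsection{The eigendecomposition}

Since $\sum_k kX_k=n$, each exceptional length has the form
\[
|g|=\alpha+\beta\sgn(g)+Y(g),\qquad Y=\sum_k c_kX_k .
\]
Here $\alpha$ and $\beta$ do not depend on $g$. The coefficient $c_k$ depends only on $k$ modulo $6$, and $c_1\ne0$.

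Let $F_\lambda(t)=\langle\exp(tY),\chi_\lambda\rangle$. By \eqref{eq-schur}, this is $s_\lambda$ evaluated at $x_k=\exp(tc_k)$. Hence
\begin{equation}\label{eq-giam}
F_\lambda=\det(F_{(a_i|b_j)}).
\end{equation}
The value $F_{(a|b)}(0)$ is $1$ if $b=0$ and $0$ otherwise. So $\langle Y^i,\chi_\lambda\rangle=0$ when $\lambda$ has more than $i$ positive legs. Multiplication by $\sgn$ exchanges arms and legs. The constituents of $\sgn$ and $\sgn\cdot Y$ thus have at most one positive arm, and hence at most two legs. We conclude that $\hat\phi$ is supported on
\[
\cH=\{\lambda:\lambda_4\le2\},
\]
the diagrams covered by three rows and two columns.

We count tableaux as in \cite{BR}. For each entry of a standard tableau with shape in $\cH$, record its row if this is one of the first three, and its column otherwise. The resulting word in five letters determines the tableau, so
\begin{equation}\label{eq-five}
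\sum_{\lambda\in\cH}f_\lambda\le5^n,\qquad
r\le\sum_{\lambda\in\cH}f_\lambda^2\le25^n .
\end{equation}
As $|\hat\phi(\lambda)|\le\|\phi\|_2\le n^2$, we also have $\|\phi\|_A\le n^25^n$.

For the lower bound, put $w(k)=c_k/k$. On $S_m$, the function $X_k$ corresponds to the symmetric function $x_kh_{m-k}/k$. If $b\ge1$, only two border strips can be removed from the hook $(a|b)$ so as to leave at most one row: its leg and the whole hook. The Murnaghan--Nakayama rule gives
\[
F_{(a|b)}'(0)=(-1)^b\big(w(a+b+1)-w(b)\big).
\]
Now take $\lambda=(a_1,a_2,a_3|\,b_1,b_2,0)$. Only the term $Y^2$ of $\phi$ contributes to $\hat\phi(\lambda)$. Extract the coefficient of $t^2$ in \eqref{eq-giam}, and use the third column to remove the terms $w(b_j)$. The result is
\[
\hat\phi(\lambda)=\pm2\det\big(w(a_i{+}b_1{+}1),\ w(a_i{+}b_2{+}1),\ 1\big)_{i=1}^3 .
\]

Choose $a_2>a_3$ and $b_1>b_2$ below $(n-3)/5$ and within $O(1)$ of it, with $a_i\equiv n-3$ and $b_j\equiv3-n$ modulo $6$. The condition $|\lambda|=n$ determines $a_1>a_2$, and $a_1\equiv n-3$ as well. Every $a_i+b_j+1$ with $j\le2$ is then $1$ modulo $6$. The determinant is a limit of Cauchy determinants, and
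\[
|\hat\phi(\lambda)|=
\frac{2c_1^2\,(b_1-b_2)\prod_{i<i'}(a_i-a_{i'})}{\prod_{i\le3,\,j\le2}(a_i+b_j+1)}
\ge n^{-O(1)}.
\]
By the hook-length formula, $f_\lambda$ is within a polynomial factor of $n!/(a_1!a_2!a_3!b_1!b_2!)$, and so of $5^n$. Therefore
\begin{equation}\label{eq-R}
4R^2=\|\phi\|_A=5^{n+O(\log n)} .
\end{equation}
Since $D\le n$, \eqref{eq-radius} gives $p,q\ge25^nn^{-O(1)}$. With \eqref{eq-five}, this proves Theorem \ref{thm-rank}(i).

\subsection{Changing one class}

For III$'$ and IV$'$, the function $\phi$ changes by $3\psi$, where $\psi$ is the indicator of a class $\cK$ with $|\cK|\le n^3$. By \eqref{eq-cs}, $\|\psi\|_A\le n^{3/2}$. So \eqref{eq-R} holds for these two metrics as well.

Their ranks are much larger. We have $\psi(e)=0$ and $\|\psi\|_A\ge\|\psi\|_\infty=1$, so the coefficients of either sign contribute at least $1/2$ to $\|\psi\|_A$. By \eqref{eq-cs}, the partitions of either sign satisfy $\sum f_\lambda^2\ge n!/(4|\cK|)$. Outside $\cH$ we have $\hat\phi=3\hat\psi$. Hence III$'$ and IV$'$ satisfy
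\begin{equation}\label{eq-primed}
\min(p,q)\ge\frac{n!}{4n^3}-25^n .
\end{equation}

\section{MDS with the other word metrics}
\label{sec-other}

We have no formula for the word length of a general generating set. We therefore work only with permutations that have a bounded number of long cycles, where \eqref{eq-lower} is close to an equality.

\begin{lemma}\label{lem-tight}
For every generating set $\Sigma$, the following hold.
\begin{itemize}
\item[i.] For $j\ge2$, a cycle of length $j\kappa+1$ is a product of $j$ generators supported on its points.
\item[ii.] If $n\ge2\kappa+1$, then $|g|\le5$ whenever $g$ moves at most $2\kappa+1$ points.
\end{itemize}
\end{lemma}

\begin{proof}
Take $j$ copies of a generating type with $\ell=\kappa$. Arrange their non-trivial cycles in a chain, drawing from the copies in rotation. Cycles from the same copy are not consecutive, so they are disjoint and form a generator. The chain has $j\kappa+1$ points, which proves (i).

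Every even permutation of $m$ points is a product of two $m$-cycles \cite{Bert}. With $m=2\kappa+1$, this gives $|g|\le4$ for even $g$. Some generator is odd, and it can be conjugated into the same $m$ points. This gives $|g|\le5$ for odd $g$.
\end{proof}

\subsection{Stretching cycles}

Fix $C>1$ and put $\Delta(B)=6\sqrt B\,C^{2B}$. The next lemma turns a norm bound on $S_n$ into exact linear relations on a much smaller group.

\begin{lemma}\label{lem-stretch}
Suppose that $\|\phi\|_A\le C^n$, that $n/2\le BL\le n$, and that $2^L>(B!)^2$. Let $y\in S_{n-BL}$, and let $\tau$ be a partition of $B$ with $f_\tau\ge\Delta(B)$. Then
\[
\sum_{\rho\in S_B}\chi_\tau(\rho)\,\phi(\rho_L\times y)=0 .
\]
\end{lemma}

\begin{proof}
Restrict each $\chi_\lambda$ to $S_{BL}\times S_{n-BL}$, and bound the character values at $y$ by the degrees. This shows that $\phi(\,\cdot\times y)=\sum_\mu b_\mu\chi_\mu$ with $\sum_\mu|b_\mu|f_\mu\le C^n$.

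Put $I_\mu=\sum_\rho\chi_\tau(\rho)\chi_\mu(\rho_L)$. By Littlewood's theorem, $|I_\mu|/B!$ is the multiplicity of $\chi_\tau$ in a character of degree $|\chi_\mu(e_L)|\le B!$. So $|I_\mu|\le(B!)^2$. If $I_\mu\ne0$, then $f_\tau\le|\chi_\mu(e_L)|$, and \eqref{eq-fl} gives
\[
f_\mu\ge(2C^{2B})^L\ge2^LC^n .
\]
The sum in the lemma is $\sum_\mu b_\mu I_\mu$, so its absolute value is at most $(B!)^22^{-L}<1$. It is an integer, so it is zero.
\end{proof}

We apply this to squares $[K^K]$. Their hooks are shorter than $2K$, so $f_{[K^K]}\ge(K/6)^{K^2}$. Fix $K_0=K_0(C)$ such that
\begin{equation}\label{eq-square}
f_{[K^K]}>\Delta(K^2)^5\qquad\text{for all }K\ge K_0 .
\end{equation}

\subsection{Generators that move many points}

\begin{proposition}\label{prop-medium}
Let $B=K_0^2$. If $n$ is large in terms of $C$, and $B\le\kappa\le n/(4B)$, then $\|\phi\|_A>C^n$.
\end{proposition}

\begin{proof}
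Suppose not. Let $L$ be the largest integer with $L\le n/B$ and $L\equiv1\pmod\kappa$. Then $L>3n/(4B)\ge3\kappa$. Let $g$ be a product of $B$ disjoint $L$-cycles. By \eqref{eq-lower} and Lemma \ref{lem-tight}(i), its length is $J=\ell(g)/\kappa$.

Choose one point on each of these cycles, and let $S_B$ permute the chosen points. Then $g\rho$ has the type of $\rho_L$. If $\rho\ne e$, then $\ell(g\rho)>\ell(g)$. So \eqref{eq-lower} and Lemma \ref{lem-tight}(ii) give
\[
J+1\le|g\rho|\le J+5 .
\]
Consequently the function
\[
\rho\longmapsto\prod_{i=1}^5\big(\phi(g\rho)-(J+i)^2\big)
\]
is a non-zero multiple of the regular character of $S_B$. By Lemma \ref{lem-stretch}, each factor is a combination of characters of degree less than $\Delta(B)$. Every irreducible character of $S_B$ must then have degree less than $\Delta(B)^5$, contrary to \eqref{eq-square}.
\end{proof}

When $\kappa$ is proportional to $n$, a standard reduction modulo a prime is enough.

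\begin{proposition}\label{prop-large}
If some generator moves $m$ points, then $r\ge(\sqrt m/3)^m-2$.
\end{proposition}

\begin{proof}
The centralizer of this generator in $S_m$ has order $\prod_{k\ge2}k^{X_k}X_k!\le m^{m/2}$. So its class $\cK$ has at least $(\sqrt m/3)^m$ elements. Distinct elements of $\cK$ have squared distance $1$ or $4$. Modulo $3$, the corresponding submatrix of $\D\circ\D$ is the all-ones matrix minus the identity. Its rank is therefore at least $|\cK|-1$, while $\D\circ\D$ has rank $r+1$.
\end{proof}

\subsection{Generators that move few points}

\begin{proposition}\label{prop-small}
Let $\Sigma$ be a fixed finite set of types that generates $S_n$ for large $n$. If $\|\phi\|_A\le C^n$ for infinitely many $n$, then $\Sigma$ appears in Table \ref{tab-six}.
\end{proposition}

\begin{proof}
Since $\Sigma$ contains an odd type, $\kappa\le2$ gives I, II, IV or IV$'$. Assume that $\kappa\ge3$. We will show that the error in \eqref{eq-lower} is essentially additive over long cycles, and that this forces $\kappa=3$.

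\emph{Step 1: the slack.}
The \emph{slack} of a word of $j$ generators with product $g$ is $\kappa j-\ell(g)\ge0$. The \emph{profile} of $g$ is the vector $N=(N_k)_{k\in\mathbb Z/\kappa}$, where $N_k$ counts the non-trivial cycles of length $k$ modulo $\kappa$. Write $|N|=\sum_kN_k$, and let $\ee_k$ be the unit vectors. Define $\sigma(N)$ to be the least slack of a word whose product has profile $N$, in any symmetric group.

By Lemma \ref{lem-tight}(i), we can lengthen any cycle by $j\kappa$ new points, for $j\ge2$, without changing the slack. Apply this to a word that attains $\sigma(N)$. We obtain a threshold $T(N)$ such that
\begin{equation}\label{eq-stable}
\kappa|g|=\ell(g)+\sigma(N)
\end{equation}
whenever $g\in S_n$ has profile $N$, at least $T(N)$ fixed points, and no non-trivial cycle shorter than $T(N)$.

The function $\sigma$ has three further properties:
\begin{itemize}
\item[(a)] it is subadditive, and $\sigma(\ee_1)=0$;
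\item[(b)] $\sigma(N)\equiv\sum_k(1-k)N_k\pmod\kappa$;
\item[(c)] $0\le\sigma(N)\le2|N|+O(1)$.
\end{itemize}
For (a), use disjoint supports and Lemma \ref{lem-tight}(i). Property (b) is immediate from the definition. For (c), note that by lengthening, all single cycles have words of bounded slack. Suppose $g$ has $c\ge1$ non-trivial cycles, and let $z$ be a $c$-cycle through one point of each. Then $gz$ is a single cycle, and $\ell(gz)+\ell(z)=\ell(g)+2c-2$. Writing $g=(gz)z^{-1}$ gives (c).

\emph{Step 2: recurrences.}
Put $u(N)=\sigma(N)-|N|$. For $\rho\in S_B$, let $N(\rho)$ count all cycles of $\rho$ by length modulo $\kappa$, including fixed points. We claim that
\begin{equation}\label{eq-rec}
\sum_{\rho\in S_B}\chi_{[K^K]}(\rho)\,u\big(N+N(\rho)\big)=0
\end{equation}
for every $N$ and every $K\ge K_0$, where $B=K^2$.

Let $T$ exceed all the thresholds $T(N+N(\rho))$. Fix $y$ of profile $N$ whose non-trivial cycles have length at least $T$, and suppose it moves $m_0$ points. Take a large $n$ with $\|\phi\|_A\le C^n$. Let $L\equiv1\pmod\kappa$ be maximal subject to $m:=BL+m_0\le n-T$. Then $\rho_L\times y$ moves $m$ points and has profile $N+N(\rho)$. By \eqref{eq-stable},
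\[
\kappa\,|\rho_L\times y|=m+u\big(N+N(\rho)\big).
\]
Lemma \ref{lem-stretch} now gives
\[
\sum_{\rho\in S_B}\chi_{[K^K]}(\rho)\Big(m+u\big(N+N(\rho)\big)\Big)^2=0 .
\]
This holds for infinitely many $m$, so the coefficient of $m$ vanishes. That is \eqref{eq-rec}.

\emph{Step 3: solving the recurrences.}
Define a linear functional $U$ on $\mathbb C[x_k:k\in\mathbb Z/\kappa]$ by $U(x^N)=u(N)$. Read the indices in \eqref{eq-schur} modulo $\kappa$. Then \eqref{eq-rec} says that $U$ vanishes on the ideal $\mathcal I$ generated by the $s_{[K^K]}$ with $K\ge K_0$.

Let $\xi$ be a common zero of $\mathcal I$. Write $\xi_k=\sum_\zeta m_\zeta\zeta^k$, where $\zeta$ runs over the $\kappa$th roots of unity and $m_\zeta\in\mathbb C$. Then
\[
\sum_jh_j(\xi)t^j=\prod_\zeta(1-\zeta t)^{-m_\zeta}.
\]
By Jacobi--Trudi, $s_{[K^K]}=\pm\det(h_{i+j+1})_{0\le i,j<K}$. Kronecker's criterion \cite[Chapter I]{Sal} says that a power series $\sum_j\gamma_jt^j$ is rational if $\det(\gamma_{i+j})_{0\le i,j<K}=0$ for all large $K$. The product above is therefore rational, and so every $m_\zeta$ is an integer.

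The zero set of $\mathcal I$ is thus countable. Being algebraic, it is finite. The quotient by $\mathcal I$ is then a product of finite-dimensional local rings, one for each zero. Accordingly $U=\sum_\xi U_\xi$, where $U_\xi$ is a finite combination of partial derivatives at $\xi$.

Suppose that $U_\xi\ne0$. In the local factor at $\xi$, take the highest power of the maximal ideal on which $U$ is non-zero. Choose $P$ in that power with $U(P)=1$, and lift it to a polynomial. Then $U(PQ)=Q(\xi)$ for every polynomial $Q$. In particular,
\begin{equation}\label{eq-power}
\xi_k^t=U(Px_k^t)\qquad(t\ge0).
\end{equation}
By (c), the right side grows at most linearly in $t$, so $|\xi_k|\le1$. Parseval's identity gives
\[
\sum_\zeta m_\zeta^2=\frac1\kappa\sum_k|\xi_k|^2\le1 .
\]
Hence either $\xi=0$, or $\xi=\pm(\zeta^k)_k$ for a single $\zeta$.

By (a), $\sigma(N+t\ee_1)$ is non-increasing in $t$, so it is eventually constant. Then \eqref{eq-power} shows that $\xi_1^t$ is eventually an affine function of $t$. Thus $\xi_1=1$ if $\xi\ne0$. The only non-zero possibilities are $\xi_k=1$ and, for even $\kappa$, $\xi_k=(-1)^{k-1}$.

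The point $\xi=0$ affects only finitely many $N$. So for large $|N|$ we have
\[
\sigma(N)=P_0(N)+\sgn(N)P_1(N)
\]
with polynomials $P_0$ and $P_1$. For even $\kappa$, $\sgn(N)$ is the sign of a permutation of profile $N$. For odd $\kappa$ the second term is absent. By (c), both polynomials have degree at most one. For even $\kappa$, subadditivity gives
\begin{align*}
\sigma(\ee_0)&\ge\sigma(N+\ee_0)-\sigma(N)\\
&=-2\sgn(N)P_1(N)+O(1).
\end{align*}
Using this at $N$ and at $N+\ee_0$ shows that $P_1$ is bounded, and hence constant. We conclude that, for large $|N|$,
\begin{equation}\label{eq-linear}
\sigma(N)=\sum_k\sigma_kN_k+\beta_0+\beta_1\sgn(N),
\end{equation}
again with no last term for odd $\kappa$. By (c), $0\le\sigma_k\le2$. By (a), every $N$ satisfies
\begin{equation}\label{eq-sub}
\sum_k\sigma_kN_k=\lim_{t\to\infty}\frac{\sigma(tN)}{t}\le\sigma(N).
\end{equation}

\emph{Step 4: congruences.}
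Adding $2\ee_0$ or $\ee_0+\ee_{-2}$ to $N$ does not change the last term of \eqref{eq-linear}. So (b) gives
\[
2\sigma_0\in2+\kappa\mathbb Z,\qquad\sigma_0+\sigma_{-2}\in4+\kappa\mathbb Z .
\]
If $\kappa\ge4$, the first condition forces $\sigma_0=1$. The second becomes $\sigma_{-2}\in3+\kappa\mathbb Z$, which has no solution in $[0,2]$. Hence $\kappa=3$, and (b) gives $(\sigma_0,\sigma_1,\sigma_2)=(1,0,2)$.

A generator of type $(2,2)$, $(2,3)$ or $(2,2,2)$ would have slack $1$, $0$ or $0$, whereas \eqref{eq-sub} requires at least $4$, $3$ or $6$. So $\Sigma$ consists of $(4)$ and possibly $(2)$ and $(3)$. If $(3)\notin\Sigma$, then all generators are odd, and every slack $3j-\ell(g)$ is even. This contradicts \eqref{eq-linear}, since $\sigma_0=1$. Only III and III$'$ remain.
\end{proof}

\subsection{Completing the classification}

Let $B=K_0^2$ and $\varepsilon=1/(4B)$. Suppose that $n$ is large, $\kappa\le\varepsilon n$ and $\|\phi\|_A\le C^n$. Proposition \ref{prop-medium} gives $\kappa<B$, which leaves finitely many sets $\Sigma$. By Proposition \ref{prop-small}, those outside Table \ref{tab-six} occur for only finitely many $n$. Since $C$ is arbitrary and $\|\phi\|_A=4R^2$, this proves Theorem \ref{thm-signs}(i).

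If $\min(p,q)\le C^n$, then \eqref{eq-radius} and $D\le2^n$ give $R\le(2C)^n$. Apply part (i) with $2C$ in place of $C$, and exclude III$'$ and IV$'$ by \eqref{eq-primed}. This proves Theorem \ref{thm-signs}(ii).

Theorem \ref{thm-rank}(ii) now follows when $\kappa\le\varepsilon n$. When $\kappa>\varepsilon n$, some generator moves more than $\varepsilon n$ points, and Proposition \ref{prop-large} gives $r>C^n$ for large $n$.

\section{The Classical Embedding}
\label{sec-vis}

It remains to find the limit in Theorem \ref{thm-limit}, since the radius was computed in Section \ref{sec-four}. By \eqref{eq-gram}, the function $g\mapsto\x(e)\cdot\x(g)/R^2$ is a convex combination of the normalized characters $\chi_\lambda/f_\lambda$. The weight of $\lambda$ is at most $|\hat\phi(\lambda)|f_\lambda/(2R^2)$.

Call $\lambda\in\cH$ \emph{balanced} if its first three rows and first two columns all have length within $n^{2/3}$ of $n/5$. Apply Hoeffding's inequality to the five-letter words used for \eqref{eq-five}. It shows that the unbalanced members of $\cH$ satisfy $\sum f_\lambda\le5^n\exp(-n^{1/3})$ for large $n$. The partitions outside $\cH$ contribute at most $3n^{3/2}$ to $\|\phi\|_A$. Since $|\hat\phi|\le n^2$, \eqref{eq-R} shows that the total weight of the balanced partitions tends to one.

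Now we use a theorem of Vershik and Kerov \cite{VK}. Suppose the row and column lengths of a sequence of partitions, divided by $n$, tend to $\alpha_i$ and $\beta_j$. Then, for every fixed $g$, $\chi_\lambda(g)/f_\lambda$ tends to the Thoma character
\[
\prod_{k\ge2}\Big(\sum_i\alpha_i^k+(-1)^{k-1}\sum_j\beta_j^k\Big)^{X_k(g)} .
\]
For any sequence of balanced partitions, the bracket equals
\[
5^{-k}\big(3+2(-1)^{k-1}\big)=25^{-\lceil(k-1)/2\rceil}.
\]
The limit is therefore $25^{-d_{\mathrm{II}}(e,g)}$.

For uniformity, let $m(g)$ be the number of points moved by $g$. Roichman \cite{Roi} proved that there are absolute constants $b>0$ and $\theta<1$ such that, for large $n$,
\[
|\chi_\lambda(g)|/f_\lambda\le\max(\lambda_1/n,\ \lambda_1'/n,\ \theta)^{b\,m(g)},
\]
where $\lambda'$ is the conjugate partition. So the balanced normalized characters are uniformly small when $m(g)$ is large, and the same is true of $25^{-d_{\mathrm{II}}(e,g)}$. Only finitely many types have $m(g)$ below a given bound. This completes the proof of Theorem \ref{thm-limit}.

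\begin{example}
For Hamming distance $d_H$, the computation in \cite{BK} gives $\|\x(g)-\x(h)\|^2=(2n-3)\,d_H(g,h)$. The classical embedding has radius about $n$, and it preserves the order of distances.

Cayley distance lies between $d_H/2$ and $d_H$, yet its classical embedding has radius $5^{n/2+O(\log n)}$. It also changes the order of distances. A permutation of type $(2,2,2)$ is at Cayley distance $3$ from the identity, and a $5$-cycle is at distance $4$. Their distances in metric II are $3$ and $2$. For large $n$, classical MDS therefore places the $5$-cycle nearer to the identity.
\end{example}

\section{Conclusion}
\label{sec-conc}

The polynomial MDS rank of Hamming distance on $S_n$ is not shared by any bi-invariant word metric. The best possible rank is $25^{n+O(\log n)}$, and exactly four generating sets attain it. Their rescaled classical embeddings agree in the limit, so the differences between these metrics disappear to leading order once the negative coordinates are discarded.

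Two questions remain open. Our argument gives no explicit superexponential rate, and it would be interesting to know whether every non-exceptional metric has rank at least $(n!)^c$ for an absolute constant $c>0$. Also, when the generators move a positive fraction of the points, we have bounded $p+q$ but not $p$ alone.

\end{document}
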